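# Cost Descent through Higher-Order Lie Brackets Can Require Exponentially Many Needle Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many needle variations, that is, intervals of constant inserted control, are needed to lower the objective of a controllable control-affine system. The setting is a terminal cost with nonzero gradient and a smooth system with $M$ inputs that starts at rest and passes Sussmann's bracket test, with equal weights, using brackets of length at most $r$. For $r=2$ the test is the span condition under which Mamakoukas, MacIver and Murphey study second-order needle actions. For fixed $M$, the worst-case number of needles is $(M+1)^{r/2}$, up to a factor polynomial in $r$. The lower bound is a polynomial system, of dimension exponential in $r$, on which too few needles never bring the state closer to a target, whatever their amplitudes, durations and timing. The upper bound is constructive, respects saturation limits, and adapts Uhrig's decoupling sequences. It also gives local controllability in dimension $N$ with $N(2r+2)^{M+1}$ needles. Lastly, with two or more saturated inputs, exponential growth persists even when the control vectors alone generate all bracket directions, although $2r-1$ needles suffice once the drift is removed.

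## I. Introduction

An underactuated vehicle reaches some directions of its state space only through combinations of inputs, and Lie brackets describe these directions. Sinusoidal steering [4], piecewise constant motion planning [5] and feedback based on higher-degree Lyapunov functions [6] produce bracket motions from prescribed input patterns. Optimization-based methods instead search a family of controls for one that improves an objective.

Both approaches have drawbacks. Prescribed patterns grow quickly: the standard commutator for a nested bracket of length $r$ has $3\cdot 2^{r-1}-2$ pieces [6]. An optimizer can stall on a controllable system, as happens for model predictive control with quadratic costs [7]. It is therefore useful to know how small the searched family can be if it must always contain an improvement.

### A. Needle Variations and Higher-Order Brackets

Sequential action control [3] searches a very small family. It inserts one constant action into a default trajectory. Mamakoukas, MacIver and Murphey [1], [2] compute the second-order sensitivity of the cost to this insertion. Their main theorem asserts that one needle lowers the cost whenever the control vectors $h_i$ and the brackets $[h_i,h_j]$ and $[g,h_i]$, where $g$ is the drift, span the state space. They expect longer brackets to behave similarly and leave that case open.

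The assertion needs a correction at rest states, where one needle can fail (Section IV-A). The larger question is whether a few needles remain enough for longer brackets. A parameter count shows that steering to all nearby states can take exponentially many needles. That count does not apply to descent, which is a single inequality. Indeed, without drift, linearly many needles give descent (Section III-C).

### B. Paper Contribution and Structure

We show that drift makes descent exponentially expensive, and we find the exponent. Let $\nu(M,r)$ be the number of needles that guarantees descent of a terminal cost with nonzero gradient, for smooth $M$-input systems at rest that pass the bracket test of order $r$ (Assumptions 1–3 below). For $M\ge1$ and $r\ge7$ we prove

$$
\frac{(M+1)^{r/2-4}}{(M+2)\,r}\;\le\;\nu(M,r)\;\le\;2(2r+2)^{M+1}(M+1)^{r/2}. \tag{1}
$$

The exponent $r/2$ has a simple source. A bracket of length $r$ gains $\lambda^r$ in time $\lambda$, while an error along a bracket of length $j$ costs $\lambda^{2j}$. Errors must therefore be removed up to length $r/2$. A drift can force an error in a generic direction of that exponentially large space.

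Section II proves the lower bound. Section III gives the synthesis behind the upper bound and compares both with earlier work. Section IV treats the differential drive, a saturated kinematic system in a velocity field, and running costs.

## II. Limits of Needle Variation Controls under Nonlinear Controllability

In this section, we define the needle count and express the bracket test in weighted coordinates. We then construct a controllable system on which few needles make no progress.

### A. Multiple Needle Variations

Consider a state $x\in\mathbb R^N$, a control $u\in\mathbb R^M$, and

$$
\dot x=g(x)+\sum_{i=1}^M h_i(x)u_i,\qquad x(t_o)=x_0, \tag{2}
$$

$$
J=\int_{t_o}^{t_f} l_1(x(t))\,dt+m(x(t_f)). \tag{3}
$$

The default control is zero. A control *has at most $n$ needles* if it is constant on each of $n$ disjoint intervals and zero elsewhere. The intervals may be adjacent. Their lengths, their positions and the control values are unrestricted.

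We use $[f_1,f_2]=Df_2\,f_1-Df_1\,f_2$. The length of an iterated bracket of $g,h_1,\dots,h_M$ is its number of factors, so the fields themselves have length one. Let $D_j$ be the span of the values at $x_0$ of all brackets of length at most $j$, and let $D_0=\{0\}$. A bracket is *bad* if it contains $g$ an odd number of times and each $h_i$ an even number of times.

**Assumption 1.** The fields $g,h_1,\dots,h_M$ are time-invariant and $C^\infty$.

**Assumption 2 (bracket test of order $r$).** $D_r=\mathbb R^N$, and every bad bracket of length $j\le r$ has its value at $x_0$ in $D_{j-1}$.

**Assumption 3.** $l_1=0$, the terminal cost $m$ is $C^2$, and $\rho=Dm(x_0)^T\ne0$.

Assumption 2 is Sussmann's sufficient condition for small-time local controllability [8], with equal weights on the drift and the inputs. Since $g$ is bad, it includes $g(x_0)=0$, so the default trajectory is at rest. No bracket of length two is bad. At a rest state, the case $r=2$ is therefore exactly the span condition of [1].

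**Definition 1.** The *needle count* $\nu(M,r)$ is the least $n$ with the following property. For every state dimension, every horizon, and every system and cost satisfying Assumptions 1–3, some control with at most $n$ needles has lower cost than the default control.

### B. Lie Bracket Structure in Weighted Coordinates

Let $x_0=0$ and $\mathbb R^N=E_1\oplus\dots\oplus E_r$, where some summands may be zero. Give the coordinates on $E_j$ weight $j$. The weight of a monomial is the sum of the weights of its factors.

Call the coordinates *admissible* if every monomial in the Taylor series of the $E_j$ component of each of $g,h_1,\dots,h_M$ has weight at least $j-1$. Keeping only the monomials of weight exactly $j-1$ defines the *principal parts* $\hat g,\hat h_i$. For a bracket $b$, write $\hat b$ for the same bracket of the principal parts.

**Proposition 1.** *In admissible coordinates, $\hat b\equiv0$ for brackets longer than $r$, and the following are equivalent:*

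1. *$D_j=E_1\oplus\dots\oplus E_j$ for all $j\le r$.*
2. *For all $j\le r$, the vectors $\hat b(0)$ with $b$ of length $j$ span $E_j$.*

*When these hold, Assumption 2 holds if and only if $\hat b(0)=0$ for every bad bracket $b$.*

*Proof.* Assign degree $w-j$ to a monomial of weight $w$ times a vector in $E_j$. Degrees add under brackets and are at least $-r$. For $b$ of length $j$, the field $\hat b$ has degree $-j$, so it vanishes if $j>r$. All terms of $b-\hat b$ have degree greater than $-j$. Only constant terms contribute at the origin, so

$$
\hat b(0)\in E_j,\qquad b(0)-\hat b(0)\in E_1\oplus\dots\oplus E_{j-1}.
$$

The equivalence follows by induction on $j$. When it holds, $b(0)\in D_{j-1}$ means exactly that $\hat b(0)=0$. ∎

We also need formal brackets. Fix a *depth*. Let $\mathcal A$ be the algebra of real polynomials in noncommuting letters $X_0,\dots,X_M$, with words longer than the depth set to zero. The letters generate a free nilpotent Lie algebra $L\subset\mathcal A$, and $G=\exp L$ is a group [17]. The maps $\exp$ and $\log$ are polynomial.

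For real $t$, let $\delta_t$ multiply words of length $j$ by $t^j$. For $1\le i\le M$, let $\sigma_i$ replace $X_i$ by $-X_i$. These maps preserve products and commute with each other.

### C. Nonexistence of Control Solutions with Few Needles

The example has a large block $y$ and two scalar states $p$ and $z$. Any motion that changes $z$ also lets the drift push $y$ in a fixed direction $w$. We choose $w$ so that few needles cannot undo this push.

Fix an even integer $k\ge2$ and work at depth $k$. Put $\sigma=\sigma_1\cdots\sigma_M$ and

$$
V=\{y\in L:\sigma y=-y\}=V_1\oplus\dots\oplus V_k,
$$

where $V_j$ is the part of degree $j$. The set $\exp V=\{Q\in G:\sigma Q=Q^{-1}\}$ is preserved by $Q\mapsto\sigma(S)^{-1}QS$ for every $S\in G$. Hence

$$
y*S=\tfrac12\log\big(\sigma(S)^{-1}e^{2y}S\big)
$$

is a polynomial right action of $G$ on $V$. Its generators $Y_Z(y)=\frac{d}{dt}\big|_{t=0}\,y*e^{tZ}$, for $Z\in L$, have three properties.

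- **(a)** The map $Z\mapsto Y_Z$ preserves brackets, as for any right action, and $Y_Z(0)=\frac12(Z-\sigma Z)$.
- **(b)** Since $\delta_t(y*S)=\delta_ty*\delta_tS$, the $V_j$ component of $Y_{X_i}$ is homogeneous of weight $j-1$. In particular, $Y_{X_i}$ does not depend on the top component $y_k$, and its $V_1$ component is constant.
- **(c)** Since $\sigma(y*S)=\sigma y*\sigma S$, the field $Y_{X_0}$ is an odd function of $y$, and $Y_{X_1},\dots,Y_{X_M}$ are even functions.

Let $a$ be the coefficient of $X_1$ in $y$. For $w\in V_k$, consider the system with state $x=(y,p,z)\in V\times\mathbb R^2$ and initial state zero:

$$
\begin{aligned}
\dot y&=Y_{X_0}(y)+\sum_{i=1}^M u_iY_{X_i}(y)+(a^k+a^{k+2})\,w,\\
\dot p&=a^{k+1},\\
\dot z&=p\,a^k .
\end{aligned} \tag{4}
$$

By (a) and (b), $\dot a=u_1$. The system is triangular, so its solutions exist for all time. Choose a Euclidean norm on $V$ in which the $V_j$ are orthogonal, and set $\|x\|^2=\|y\|^2+p^2+z^2$.

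**Proposition 2.** *For every $w\in V_k$, system (4) passes the bracket test of order $2k+3$.*

*Proof.* Give $V_j$ weight $j$, give $p$ weight $k+2$, and give $z$ weight $2k+3$. By (b), these coordinates are admissible, with

$$
\hat h_i=h_i=Y_{X_i},\qquad \hat g=Y_{X_0}+a^{k+1}\partial_p+p\,a^k\partial_z .
$$

The term containing $w$ is not principal, because its monomials have weight greater than $k-1$.

For $j\le k$, property (a) shows that the principal brackets of length $j$ span $V_j$ at the origin. Formal brackets longer than $k$ vanish, and the derivative of $a$ along $h_1$ is one. Therefore

$$
\operatorname{ad}_{h_1}^{k}\hat g=(k+1)!\,a\,\partial_p+k!\,p\,\partial_z,\qquad
\operatorname{ad}_{h_1}^{k+1}\hat g=(k+1)!\,\partial_p,
$$

$$
\big[\operatorname{ad}_{h_1}^{k+1}\hat g,\ \operatorname{ad}_{h_1}^{k}\hat g\big]=(k+1)!\,k!\,\partial_z .
$$

The last two brackets have lengths $k+2$ and $2k+3$. Condition 2 of Proposition 1 follows.

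By (c) and the evenness of $k$, the field $\hat g$ is an odd function of $x$, and each $\hat h_i$ is even. A bracket of two fields of equal parity is odd, and a bracket of two fields of opposite parity is even. Thus a principal bracket with an even number of control vectors is odd and vanishes at the origin. This covers all bad brackets, and Proposition 1 applies. ∎

**Proposition 3.** $\dim V_k\ge (M+1)^{k-1}/(2k)$.

*Proof.* A word is primitive if it is not a proper power of another word. By the Lyndon basis of the free Lie algebra [17], $k\dim V_k$ is the number of primitive words of length $k$ over $\{0,\dots,M\}$ with an odd number of nonzero letters.

Every word of length $k-1$ can be extended by one letter to have an odd count. There are thus at least $(M+1)^{k-1}$ words with an odd count. If such a word is a proper power, the exponent is odd and at least three. This cannot happen for $k=2$ or $k=4$. For $k\ge6$, the number of these powers is at most

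$$
\sum_{1\le j\le k/3}(M+1)^j\le2(M+1)^{k/3}\le\tfrac12(M+1)^{k-1}.\qquad∎
$$

**Proposition 4.** *If $(M+2)n<\dim V_k$, there is a $w\in V_k$ such that every trajectory of (4) generated by at most $n$ needles satisfies*

$$
|z(t)|\le\tfrac14\|x(t)\|^2\qquad\text{for all }t\ge t_o. \tag{5}
$$

*Proof.* Fix $t$. The system rests until the first needle. From then until time $t$, the control is described by $n$ durations $\lambda_j$, the $n$ gaps $\tau_j$ that follow them, and $n$ impulses $\beta_j=\lambda_j\sum_i u^j_iX_i\in V_1$, where $u^j$ is the value of needle $j$. Some of these may be zero.

Let $F(\lambda,\tau,\beta)$ be the $V_k$ component of

$$
0*\prod_{j=1}^n e^{\lambda_jX_0+\beta_j}e^{\tau_jX_0}.
$$

This defines a polynomial map $F:\mathbb R^{(M+2)n}\to V_k$. It is homogeneous of degree $k$ and does not involve $w$. Since the right-hand side of (4) does not depend on $y_k$,

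$$
y_k(t)=F(\lambda,\tau,\beta)+I(t)\,w,\qquad I(t)=\int_{t_o}^t(a^k+a^{k+2})\,dt'\ge0 .
$$

The map $F$ has more components than variables, so its components satisfy a nonzero polynomial relation. The closure $C$ of its image is therefore a proper subset of $V_k$. By homogeneity, $C$ is a cone. We can thus choose $w$ with $\operatorname{dist}(-w,C)=1$. If $I(t)>0$, then $F/I(t)\in C$, which gives

$$
\|y_k(t)\|\ge I(t).
$$

This also holds when $I(t)=0$.

Finally, $|a|^{k+1}\le\frac12(a^k+a^{k+2})$ gives $|p|\le I/2$. Since $0\le a^k\le\dot I$,

$$
|z(t)|\le\int_{t_o}^t\tfrac12I\dot I\,dt'=\tfrac14I(t)^2\le\tfrac14\|x(t)\|^2.\qquad∎
$$

Inequality (5) confines the trajectories to a region that misses a ball tangent to the origin. Placing the target at the center of that ball gives the lower bound.

**Theorem 1.** *Let $M\ge1$, $r\ge7$ and*

$$
n<\frac{(M+1)^{r/2-4}}{(M+2)\,r}.
$$

*There is a polynomial system with $M$ inputs that passes the bracket test of order $r$ at $x_0=0$ and has the following property. For every positive definite matrix $P$, there are targets $x_d\ne0$, arbitrarily close to $x_0$, such that every control with at most $n$ needles satisfies*

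$$
\|x(t)-x_d\|_P\ge\|x_0-x_d\|_P\qquad\text{for all }t\ge t_o .
$$

*In particular, the lower bound in (1) holds.*

*Proof.* Let $k$ be the largest even integer with $2k+3\le r$. Then $k\ge2$ and $k\ge r/2-3$. By Proposition 3, $(M+2)n<\dim V_k$. Take system (4) with the vector $w$ of Proposition 4. It passes the test of order $2k+3$, and hence the test of order $r$.

Let $e_z$ be the unit vector along $z$, and set $x_d=\eta P^{-1}e_z$. By (5),

$$
\|x-x_d\|_P^2-\|x_d\|_P^2=x^TPx-2\eta z\ge x^TPx-\tfrac{|\eta|}{2}\|x\|^2 .
$$

This is nonnegative whenever $|\eta|$ is at most twice the least eigenvalue of $P$. For $\eta\neq0$, the terminal cost $m=\frac12\|x-x_d\|_P^2$ satisfies Assumption 3, and no control with at most $n$ needles lowers it. ∎

The conclusion holds at every time. It therefore covers every horizon, and every cost (3) in which $l_1$ and $m$ are nondecreasing functions of $\|x-x_d\|_P$. A feedback scheme that plans at most $n$ needles per cycle and accepts only improvements never leaves $x_0$, whatever order of sensitivity it computes.

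## III. Control Synthesis

In this section, we construct descending controls under Assumptions 1–3. The main step is to close a given sequence of actions into a loop without reversing the drift, while increasing its length by only a polynomial factor.

### A. Analytical Solution for Closed Action Sequences

Work at depth $r$. Let $\mathcal U\subset\mathbb R^M$ consist of zero and the signed coordinate vectors, and put $X(u)=X_0+\sum_i u_iX_i$. An *action sequence* is a list $\gamma=((u^1,t_1),\dots,(u^j,t_j))$ of values in $\mathcal U$ and positive durations. It has $|\gamma|=j$ pieces and *signature*

$$
S(\gamma)=e^{t_1X(u^1)}\cdots e^{t_jX(u^j)}\in G .
$$

Concatenation multiplies signatures. Scaling all durations by $t>0$ applies $\delta_t$, and changing the sign of input $i$ applies $\sigma_i$. The list $\check\gamma$, which is $\gamma$ in reverse order, has signature $(\delta_{-1}S(\gamma))^{-1}$. The signature $W$ of a palindrome thus satisfies $\delta_{-1}W=W^{-1}$.

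The next proposition is the cancellation behind Uhrig's decoupling sequence [11], [12] and its nested versions [13], [14]. We give a direct proof of the form that we need.

**Proposition 5.** *Let $W\in G$ satisfy $\delta_{-1}W=W^{-1}$, and let $\sigma$ be one of the $\sigma_i$. Put $\alpha=\pi/(r+1)$ and $\theta_j=(j-\frac12)\alpha$. Then*

$$
U=\prod_{j=1}^{r+1}\sigma^{j-1}\big(\delta_{\sin\theta_j}W\big)
$$

*satisfies $\sigma U=U$.*

*Proof.* Put $A(\theta)=\delta_{\sin\theta}W$ and $B(\theta)=\sigma A(\theta)$. Then $A(-\theta)=A(\theta)^{-1}$ and $B(-\theta)=B(\theta)^{-1}$.

Let $\mathcal T$ consist of the maps $R:\mathbb R\to\mathcal A$ whose part of degree zero is $1$ and whose part $R_j$ of degree $j$ is a trigonometric polynomial of degree at most $j$. Under pointwise multiplication, $\mathcal T$ is a group containing $A$ and $B$. Consider the equation

$$
R(\theta+\tfrac\alpha2)=A(\theta)^{-1}\,R(\theta-\tfrac\alpha2)^{-1}\,B(\theta). \tag{6}
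$$

In degree $j$, it prescribes

$$
R_j(\theta+\tfrac\alpha2)+R_j(\theta-\tfrac\alpha2)
$$

to be a trigonometric polynomial of degree at most $j$ that is determined by $R_1,\dots,R_{j-1}$. This operation multiplies frequency $l$ by $2\cos(l\alpha/2)$, which is nonzero for $|l|\le r$. By induction on $j$, equation (6) has exactly one solution $R\in\mathcal T$.

Replacing $\theta$ by $-\theta$ in (6) and rearranging shows that $\theta\mapsto R(-\theta)^{-1}$ is also a solution. Hence $R(-\theta)=R(\theta)^{-1}$. Together with $2\pi$-periodicity, this gives $R(0)^2=R(\pi)^2=1$. Taking logarithms, $R(0)=R(\pi)=1$.

Let $U_j$ be the product of the first $j$ factors of $U$, and set $C_j=\sigma^{j+1}(U_j)^{-1}\sigma^j(U_j)$. Using $\sigma^2=\mathrm{id}$, we obtain

$$
C_0=1,\qquad C_j=A(\theta_j)^{-1}C_{j-1}^{-1}B(\theta_j).
$$

By (6), $C_j=R(j\alpha)$ for every $j$. Thus $C_{r+1}=R(\pi)=1$, which means $\sigma U=U$. ∎

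Call a formal bracket bad if it is odd in $X_0$ and even in each other letter.

**Proposition 6.** *Every action sequence $\gamma$ is the final part of an action sequence $\bar\gamma$ such that $|\bar\gamma|=2(2r+2)^M|\gamma|$ and $\log S(\bar\gamma)$ is a linear combination of bad brackets.*

*Proof.* Start with $\gamma_0=\check\gamma$. For $i=1,\dots,M$, form $\gamma_i$ from $r+1$ copies of the palindrome $\gamma_{i-1}\check\gamma_{i-1}$. In copy $j$, multiply the durations by $\sin\theta_j/\sin\theta_1>0$ and multiply input $i$ by $(-1)^{j-1}$. The first copy is unchanged, so $\gamma_i$ begins with $\check\gamma$.

By Proposition 5, $S(\gamma_i)$ is fixed by $\sigma_i$. Invariance under $\sigma_1,\dots,\sigma_{i-1}$ is preserved, because it survives products, inverses, dilations and $\sigma_i$.

Set $\bar\gamma=\gamma_M\check\gamma_M$. It has the stated number of pieces and ends with $\gamma$. The element $Z=\log S(\bar\gamma)$ is fixed by every $\sigma_i$ and satisfies $\delta_{-1}Z=-Z$. Split $Z$ according to the number of occurrences of each letter. Every nonzero component is even in each of $X_1,\dots,X_M$ and has odd total degree, so it is a combination of bad brackets. ∎

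### B. Existence and Algorithmic Description of Descending Controls

We use the existence of privileged coordinates [15], [16], in the following form. *If smooth vector fields satisfy $D_r=\mathbb R^N$ at $x_0$, there is a smooth chart centered at $x_0$ that is admissible and in which $D_j=E_1\oplus\dots\oplus E_j$ for all $j\le r$.* The fields need not be independent, and their brackets need not have constant rank.

Fix such a chart. By Proposition 1, the substitution $X_0\mapsto\hat g$, $X_i\mapsto\hat h_i$ extends to a Lie algebra homomorphism $Z\mapsto\hat Z$ on $L$. The $E_j$ component of $\hat Z$ depends only on coordinates of lower weight, so $\hat Z$ is complete. The homomorphism therefore integrates to a right action of the simply connected group $G$, in which $\xi\cdot e^Z$ is the time-one flow of $\hat Z$ from $\xi$.

The principal system, driven from the origin by $\gamma$, ends at $0\cdot S(\gamma)$. Call $\gamma$ a *loop* if this endpoint is zero. Bad principal brackets vanish at the origin, so each sequence $\bar\gamma$ of Proposition 6 is a loop.

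**Proposition 7.** *Under Assumptions 1 and 2, let $\Pi:\mathbb R^N\to\mathbb R^q$ be linear and onto. There is a loop $\gamma$ with at most $q(2r+2)^{M+1}$ pieces at which the derivative of $\Pi(0\cdot S(\gamma))$ with respect to the durations is onto.*

*Proof.* First let $\zeta$ be a nonzero covector on $\mathbb R^N$. We find a short loop with an endpoint variation that $\zeta$ does not annihilate.

The elements $X(u)$, $u\in\mathcal U$, span the part of $L$ of degree one. Hence the nested brackets

$$
b=[\dots[[X(u^1),X(u^2)],X(u^3)],\dots,X(u^j)],\qquad 1\le j\le r,
$$

span $L$. By Proposition 1, one of them satisfies $\zeta\hat b(0)\ne0$. Let $\gamma$ have the values $u^1,\dots,u^j$, and put

$$
Z=S(\gamma)^{-1}X(u^1)S(\gamma)\in L .
$$

This is a polynomial in the durations, and its coefficient of $t_2\cdots t_j$ is $b$. We can therefore choose positive durations with $\zeta\hat Z(0)\ne0$.

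In the loop $\bar\gamma$, change the duration of the first piece of the final copy of $\gamma$ by a small $\tau$ of either sign. The signature becomes $S(\bar\gamma)e^{\tau Z}$, so the endpoint becomes $0\cdot e^{\tau Z}$. Its derivative at $\tau=0$ is $\hat Z(0)$. This loop has at most $2r(2r+2)^M\le(2r+2)^{M+1}$ pieces.

Now start from the empty loop and raise the rank one step at a time. Suppose the derivative at a loop $\omega$ has range $\mathcal R\ne\mathbb R^q$. Choose a nonzero covector $\mu$ that annihilates $\mathcal R$. The map $\xi\mapsto\xi\cdot S(\omega)$ is a diffeomorphism that fixes the origin. Let $H$ be its derivative there, and apply the first step to $\zeta=\mu\Pi H\ne0$.

The concatenation $\bar\gamma\omega$ is a loop. Varying the durations of $\omega$ still produces $\mathcal R$, because $\bar\gamma$ returns to the origin. The variation in $\bar\gamma$ adds the vector $\Pi H\hat Z(0)\notin\mathcal R$. After at most $q$ steps, the derivative is onto. ∎

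**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix any horizon and any amplitude $\bar u>0$. Allow only needles that set a single input to $\pm\bar u$.*

1. *Suppose Assumption 3 also holds, and let $s\le r$ be the least index with $\rho\not\perp D_s$. There is a $c>0$ such that, for all small $\lambda>0$, some control with at most*
$$
\big(1+\dim D_{\lfloor s/2\rfloor}\big)(2r+2)^{M+1}
$$
*needles, all within a time interval of length $O(\lambda)$, changes the cost by $-c\lambda^s+O(\lambda^{s+1})$.*
2. *The states reached at time $t_f$ with at most $N(2r+2)^{M+1}$ needles contain a neighborhood of $x_0$.*

*In particular, the upper bound in (1) holds.*

*Proof.* Replacing $h_i$ by $\bar uh_i$ preserves the assumptions, so let $\bar u=1$. In privileged coordinates, let $\Delta_\lambda$ multiply $E_j$ by $\lambda^j$. For each $f\in\{g,h_1,\dots,h_M\}$, admissibility and Taylor's theorem show that

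$$
f^\lambda(\xi)=\lambda\,\Delta_\lambda^{-1}f(\Delta_\lambda\xi)
$$

extends smoothly to $\lambda=0$, with $f^0=\hat f$.

For a fixed list of control values and a vector $t$ of durations, let $\xi(\lambda,t)$ be the endpoint of the system with fields $f^\lambda$, started at zero. It is smooth near each point $(0,t)$. The original system, run with durations $\lambda t$, ends at $\Delta_\lambda\xi(\lambda,t)$. For small $\lambda$ these actions fit at the end of the horizon, and the system rests until they begin.

For part 1, put $k=\lfloor s/2\rfloor$, express $\rho$ in the chart, and define

$$
\Pi\xi=(\xi_1,\dots,\xi_k,\ \rho^T\xi_s),
$$

where $\xi_j$ is the $E_j$ component. This map is onto, since $k<s$ and $\rho$ does not annihilate $E_s$. Take the loop of Proposition 7, with durations $t^*$.

The map $t\mapsto\Pi\xi(0,t)$ is a submersion at $t^*$ and vanishes there. For some $c>0$, it therefore takes the value $(0,-c)$ at a nearby point $t'$ where it is still a submersion. The implicit function theorem gives positive durations $t(\lambda)\to t'$ with

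$$
\Pi\,\xi(\lambda,t(\lambda))=(0,-c). \tag{7}
$$

The endpoint $x=\Delta_\lambda\xi(\lambda,t(\lambda))$ has no components of weight at most $k$, so $\|x\|=O(\lambda^{k+1})$. Since $\rho$ annihilates $E_1,\dots,E_{s-1}$,

$$
m(x)-m(0)=\rho^Tx+O(\|x\|^2)=-c\lambda^s+O(\lambda^{s+1})+O(\lambda^{2k+2}).
$$

As $2k+2\ge s+1$, part 1 follows. The upper bound in (1) then follows from

$$
1+\dim D_k\le\sum_{j=0}^k(M+1)^j\le2(M+1)^{r/2}.
$$

For part 2, let $\Pi$ be the identity. For small $\lambda>0$, the implicit function theorem gives positive durations at which $\xi(\lambda,\cdot)$ vanishes and is a submersion. Its image contains a neighborhood of zero, and so does the image of $\Delta_\lambda\xi(\lambda,\cdot)$. ∎

The proof of part 1 amounts to the following procedure.

**Algorithm 1**

1. Compute the spaces $D_j$, the index $s$ and privileged coordinates at the rest state.
2. Close short action sequences into loops by Proposition 6.
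3. Concatenate loops until the rank condition of Proposition 7 holds.
4. Adjust the durations to solve (7).
5. Decrease $\lambda$, repeating Step 4, until the cost is reduced.

### C. Comparison to Alternative Approaches

Without drift, the conjugation argument from the orbit theorem [19] gives descent with $2r-1$ needles of unit amplitude. Choose a nested bracket $b=[h_{i_1},[\dots,[h_{i_{j-1}},h_{i_j}]]]$ with $j\le r$ and $\rho^Tb(x_0)\ne0$. Let $\Phi$ follow $h_{i_1},\dots,h_{i_{j-1}}$ for times $t_1,\dots,t_{j-1}$. The mixed derivative of

$$
\rho^TD\Phi(x_0)^{-1}h_{i_j}(\Phi(x_0))
$$

in these times, at zero, is $\rho^Tb(x_0)$. The expression is thus nonzero for some arbitrarily small times. Following $\Phi$, applying $\pm h_{i_j}$ briefly, and retracing $\Phi$ then lowers the cost. A drift prevents the retracing, and Theorem 1 measures the price.

The closest lower bound that we know of is Kawski's [10]. He gives a system whose small-time controllability requires an unbounded number of switchings. That system lies outside Sussmann's test. Under the test, a bounded number of switchings is known to suffice [8], [9], and Theorem 1 shows how large the bound must be even for descent.

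Two ingredients of the example are familiar: the controllability of odd systems [21] and parameter counts for signatures of piecewise linear paths [18]. The additional step in (4) is to aim a drift term of fixed sign in a direction that the count excludes. The possible gain is then bounded by the square of that term's integral.

The use of input symmetries and time reversal to leave only bad brackets is due to Sussmann [8]. Symmetrizing one degree at a time multiplies the number of pieces at each degree, which gives a bound exponential in $r$. The timing in Proposition 5 is Uhrig's [11], and Yang and Liu [12] proved its cancellation for noncommuting generators. Nesting, including the use of symmetric inner blocks, comes from [13], [14]. Combined with Proposition 7, these ideas give a switching bound that, for fixed $M$, is linear in $N$ and polynomial in $r$. We know of no earlier bound of this kind under the test.

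## IV. Analytical Examples

Three examples delimit the results. The first concerns the case $r=2$ of [1]. The second shows that, under saturation, exponential growth does not require the drift to supply new bracket directions. The third explains the restriction to terminal costs in Theorem 2.

### A. 2D Kinematic Differential Drive

After an invertible linear change of inputs, the cart of [1] is

$$
\dot x_1=u_1\cos\theta,\qquad\dot x_2=u_1\sin\theta,\qquad\dot\theta=u_2 .
$$

It passes the test of order two. One needle from the origin follows a circular arc or a line, and $(x_1,x_2)$ stays parallel to $(\cos\frac\theta2,\sin\frac\theta2)$. Hence

$$
|x_2|=\sqrt{x_1^2+x_2^2}\;\big|\sin\tfrac\theta2\big|\le\tfrac14(x_1^2+x_2^2+\theta^2).
$$

This has the form (5). For the target $(0,\eta,0)$ with $0<|\eta|\le2$, no single needle ever reduces the Euclidean distance to the target. Theorem 1 of [1] therefore does not hold as stated for zero default control and identity weight matrices.

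### B. Saturated Kinematic System in a Velocity Field

The simulations of [1] use saturated inputs, and one of them includes a fluid drift. These two features together can force exponentially many needles.

**Theorem 3.** *Let $M\ge2$ and $r\ge6$. Restrict Definition 1 to controls with $|u_i|\le1$, and to systems in which every $D_j$ is spanned by brackets of length at most $j$ of the control vectors alone. The resulting needle count lies between*

$$
\frac{M^{r/2-4}}{r}\qquad\text{and}\qquad 2(2r+2)^{M+1}M^{r/2}.
$$

*Proof.* For these systems, $1+\dim D_{\lfloor r/2\rfloor}\le2M^{r/2}$. Theorem 2 gives the upper bound.

For the lower bound, let $k$ be the largest even integer with $2k+2\le r$. Then $k\ge2$ and $k\ge r/2-3$. Let $L'=L'_1\oplus\dots\oplus L'_k$ be the Lie algebra generated by $X_1,\dots,X_M$ at depth $k$. Counting primitive words gives $\dim L'_k\ge M^k/(2k)$. Indeed, there are $M$ proper powers when $k=2$, and at most $2M^{k/2}\le M^k/2$ when $k\ge4$.

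Put $Y_i(y)=\frac{d}{dt}\big|_{t=0}\log(e^ye^{tX_i})$, and again let $a$ be the coefficient of $X_1$ in $y$. For $w\in L'_k$, consider the state $x=(y,z)$, started at zero, with

$$
\dot y=\sum_{i=1}^Mu_iY_i(y)+a^kw,\qquad\dot z=a^{2k+1}u_2 . \tag{8}
$$

Give $L'_j$ weight $j$ and $z$ weight $2k+2$. The coordinates are admissible, with $\hat h_i=h_i$ and $\hat g=0$. For $j\le k$, the brackets of the $h_i$ of length $j$ span $L'_j$ at the origin. Also $\operatorname{ad}_{h_1}^{2k+1}h_2=(2k+1)!\,\partial_z$. By Proposition 1, system (8) passes the test of order $r$ and belongs to the stated class.

Let $n<M^{r/2-4}/r$, so that $Mn<\dim L'_k$. Put $I(t)=\int_{t_o}^ta^k\,dt'$. With at most $n$ needles, $y_k=F(\beta)+Iw$, where $F(\beta)$ is the part of degree $k$ of $\log(e^{\beta_1}\cdots e^{\beta_n})$. This is a homogeneous polynomial map of $Mn$ variables. As in Proposition 4, we can choose and scale $w$ so that $\|y_k\|^2\ge2(k+1)I^2$ for all such controls.

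Since $\dot a=u_1$ and $|u_1|\le1$, we have $|a|^{k+1}\le(k+1)I$. Using $|u_2|\le1$,

$$
|z|\le\int_{t_o}^t|a|^{k+1}a^k\,dt'\le\tfrac{k+1}{2}I^2\le\tfrac14\|x\|^2 .
$$

The proof of Theorem 1 now applies. ∎

The velocity field in (8) can be weakened by any factor $\epsilon>0$. Replacing $w$ by $\epsilon w$ gives $|z|\le\|x\|^2/(4\epsilon^2)$, so the obstruction persists for closer targets. At $\epsilon=0$, however, $2r-1$ needles suffice.

### C. Running Costs

Consider $\dot x_1=u$, $\dot x_2=x_1^3$, which passes the test of order four at the origin. Let $|u|\le1$, take the horizon $[0,1]$, and set $l_1=m=\frac12\|x-(0,\eta)\|^2$.

Put $I=\int_0^1x_1^2\,dt$. Since $|x_1|\le1$, we have $|x_2(t)|\le I$ throughout. Every admissible control therefore changes the cost by at least $(\frac12-2|\eta|)I$. For $0<|\eta|\le\frac14$, no control improves on rest, however many needles it has. The descent statement of Theorem 2 thus cannot be extended to general running costs.

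## V. Conclusion

This paper measures how far descent by needle variations extends to longer Lie brackets. For smooth systems at rest that pass the bracket test of order $r$, and for fixed $M$, the worst-case number of needles needed to lower a terminal cost is $(M+1)^{r/2}$ up to a polynomial factor. The count is bounded by a polynomial factor times the dimension spanned by brackets of half the length, and the examples show that this dimension must be paid for. A higher-order extension of single-needle synthesis that guarantees descent must therefore enlarge the family of actions as well as the order of the sensitivity.

The lower bounds concern particular states of systems whose dimension grows exponentially with $r$. Theorem 2 shows that such dimension is necessary, since in fixed dimension and with fixed $M$, polynomially many needles suffice. The exact polynomial factor in (1) remains open. So do the corresponding counts for moving default trajectories, for unequal bracket weights, and for other classifications of good and bad brackets such as [20].
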